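# Counting the Action Prototypes of Continuous Policies in Time-Discretized 2p0s Differential Games with One-Sided Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-player zero-sum (2p0s) differential game, discretized into $K$ stages, in which only one player knows which of $I$ payoffs applies. Ghimire et al. showed that $I$ action prototypes per infostate suffice for the informed player and $I+1$ for the uninformed player, and they sized their policy networks accordingly. These counts treat each infostate separately, whereas a network is continuous in its input. We determine the count for continuous policies. For convex action sets, state dimension $d$ and fixed $K$, we prove that $I+d$ prototypes bring either player arbitrarily close to the value on any compact set of infostates. For each player, we construct games in which $I+d-1$ prototypes do not. In one of them, every continuous policy that is uniformly accurate enough generates at least $(I+d)^{K-1}$ belief paths. A smaller time step is an expensive substitute for the missing prototypes. In a game with dimension-free Lipschitz constants, every continuous $m$-prototype policy of the informed player loses an absolute constant for each $K\ge2$, unless $K^2(mI+\log K)=\Omega(d)$. The obstruction also appears in a defense-free version of the football passing game.

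## 1 Introduction

Solvers for imperfect-information games usually pay for every available action, which makes continuous action spaces difficult. Ghimire et al. (2026a) avoid this cost when the information is one-sided. The informed player (P1) chooses a splitting of the public belief, and an optimal splitting needs at most $I$ points. P1 therefore mixes over at most $I$ actions, called *prototypes*. A dual argument gives $I+1$ for the uninformed player (P2). Their solvers CAMS-DRL and CAMS-MPC train networks that output this many prototypes, and CAMS-MPC differentiates through the resulting tree of $I^K$ paths.

This design needs more than the atomic theorem provides. Optimal prototypes can jump as the state moves, and the outputs of a network cannot. A network must either slide a prototype through poor actions or fade in a spare one. If it slides, the opponent may steer the state to where the poor actions are played, however small that region is.

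In this paper, we ask how far the atomic structure survives continuity. We work with convex action sets and the discrete-time primal and dual games of Ghimire et al. Our contributions are as follows.

- **The exact worst-case count is $I+d$ for both players.** This many prototypes always suffice on compact sets of infostates (Thm. 4.1), and one fewer can fail (Thms. 4.2 and 4.3). For P1, failure occurs even in a small smooth perturbation of a quadratic payoff for which a constant action would be optimal if the type were public. In that game, the branching factor of accurate continuous policies rises from $I$ to $I+d$.
- **More stages do not cheaply replace more prototypes.** For each $d$ we give one game with dimension-free constants. If $K\ge2$ and $d\ge C(mI+\log K)$, every continuous $m$-prototype policy of P1 loses at least a constant times $\min\{1,K^{-1}\sqrt{d/(mI+\log K)}\}$ in it (Thm. 5.1).
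- **The obstruction occurs for the football passing payoff.** Remove the defense and the speed limits, and take 11 receivers and $K=10$. Every continuous two-prototype policy then forfeits over a third of the passing play's attainable gain from some starting formation (Prop. 6.1).

The lower bounds hold for networks of any width and depth, however they are trained.

## 2 Related Work

**Atomic strategies.** Belief splitting is due to Aumann and Maschler (1995), and the dual game to De Meyer (1996). Cardaliaguet (2007, 2009) developed both for differential games. The closest work is Ghimire et al. (2026a), whose bounds $I$ and $I+1$ we revisit. Ghimire et al. (2026b) use the same $I$-ary tree for linear-quadratic games. Support bounds are also known for extensive-form games (Schmid et al., 2014) and separable games (Stein et al., 2008). These bounds do not require the strategy to vary continuously with a state. Finite mixtures are also used as trainable policies in general continuous-action games (Kubíček et al., 2026).

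**Topological obstructions to continuous decisions.** Continuous pure feedback can be suboptimal in differential games (Barabanova and Subbotin, 1970). Farber (2004) identified the number of branches of a continuous randomized motion planner with topological complexity, and Knudsen and Weinberger (2024) studied unordered branches. We take the idea of counting branches through open covers from this literature. Here the branches must also average to the current belief. The usual partition-of-unity argument on the $(I+d-1)$-dimensional infostate space mixes $I+d$ complete splittings, and so uses $I(I+d)$ prototypes. We reduce this to the optimal $I+d$.

**Continuous measurements.** Krieg et al. (2024) showed that $O(\log d)$ adaptive continuous measurements recover a fixed vector in $\mathbb R^d$ to any precision. One might therefore expect a few extra stages to replace the extra prototypes. Thm. 5.1 rules this out when the opponent moves the state. Its main tool is the waist theorem of Gromov (2003).

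## 3 Problem Statement

Write $[m]=\{1,\dots,m\}$. Let $\Delta(I)$ be the probability simplex, $e_i$ a standard basis vector, $\mathbf 1$ the all-ones vector and $\|\cdot\|$ the Euclidean norm. Throughout, $I\ge2$ and $d\ge1$.

The state $x\in\mathbb R^d$ follows $\dot x=f(x,u,v)$ on $[0,T]$. P1 chooses $u\in\mathcal U$ and P2 chooses $v\in\mathcal V$. A type $i\sim p_0$ is told to P1, who pays P2 a running cost $l_i(x,u,v)$ and a terminal cost $g_i(x)$. We write $l=(l_i)_i$ and $g=(g_i)_i$, and assume the following.

- **A1.** $\mathcal U$ and $\mathcal V$ are compact convex subsets of Euclidean spaces.
- **A2.** $f$ is continuously differentiable, and it and its derivative are bounded.
- **A3.** All $l_i$ and $g_i$ are bounded and Lipschitz.
- **A4.** For all $x,\xi$ and $p\in\Delta(I)$, the function $\xi\cdot f+p\cdot l$ has a saddle point in $(u,v)$.
- **A5.** Everything except the type is public.

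Only convexity is added to the assumptions of Ghimire et al. Some such condition is needed, because a continuous prototype with values in a finite set is constant. In all our examples $u$ and $v$ enter through separate terms, so A4 holds.

**The primal and dual games.** Let $\tau=T/K$, index the stages by $t=0,\dots,K-1$, and put $x'=x+\tau f(x,u,v)$. In the primal game P1 moves first at each stage. Its value satisfies $V_K(x,p)=p\cdot g(x)$ and

$$V_t(x,p)=\inf\sum_k\lambda^kQ_t(x,u^k,p^k),\qquad Q_t(x,u,q)=\max_v\{\tau\,q\cdot l(x,u,v)+V_{t+1}(x',q)\}.\tag{1}$$

The infimum is over finite lists of probabilities $\lambda^k$, actions $u^k$ and beliefs $p^k$ with $\sum_k\lambda^kp^k=p$.

In the dual game P2 moves first and carries a vector $\hat p\in\mathbb R^I$. Here $V_K^*(x,\hat p)=\max_i\{\hat p[i]-g_i(x)\}$ and

$$V_t^*(x,\hat p)=\inf\sum_k\lambda^kQ_t^*(x,v^k,\hat p^k),\qquad Q_t^*(x,v,y)=\max_uV_{t+1}^*(x',y-\tau l(x,u,v)),\tag{2}$$

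subject to $\sum_k\lambda^k\hat p^k=\hat p$. By Carathéodory's theorem, these are the values of problems $(\mathrm P_1)$ and $(\mathrm P_2)$ of Ghimire et al. As in those problems, the index $k$ is public and the reply may depend on it.

**Continuous policies.** An *$m$-prototype policy* $\sigma$ of P1 maps each infostate $(t,x,p)$ to actions $u^1,\dots,u^m$ and to probabilities $\alpha_i^k$ that type $i$ selects prototype $k$. Bayes' rule gives $\lambda^k=\sum_i\alpha_i^kp[i]$, and $p^k[i]=\alpha_i^kp[i]/\lambda^k$ when $\lambda^k>0$. An $m$-prototype policy $\zeta$ of P2 maps $(t,x,\hat p)$ to a feasible list of length $m$ in (2). A policy is *continuous* if, for each $t$, its outputs are continuous in its other inputs.

Define $V^\sigma$ and $V^{*\zeta}$ by recursions (1) and (2), with the policy's output in place of each infimum and suprema in place of maxima. Thus $V^\sigma$ is P1's expected loss against best responses. We call $V^\sigma-V$ and $V^{*\zeta}-V^*$ the *exploitability*. We seek the least $m$ for which it can always be made arbitrarily small.

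## 4 The Prototype Count of Continuous Policies

**$I+d$ prototypes suffice.** Our first result shows that continuity costs at most one prototype per state coordinate.

**Theorem 4.1.** *Assume A1–A5. Fix $K$, $\epsilon>0$ and compact sets $X\subset\mathbb R^d$ and $Y\subset\mathbb R^I$. There are continuous $(I+d)$-prototype policies $\sigma$ and $\zeta$ such that, for every $t$,*
$$V_t^\sigma\le V_t+\epsilon\ \text{ on }X\times\Delta(I),\qquad V_t^{*\zeta}\le V_t^*+\epsilon\ \text{ on }X\times Y.$$

**Proof sketch.** (1) We add a large multiple of $\|x\|^2$ to the stage cost and convexify in state and belief together. The joint space has dimension $I+d-1$. Barycentric coordinates on the lower hull then give continuous weights with at most $I+d$ active atoms. (2) The active atoms change with the infostate, so they must still be assigned continuously to $I+d$ fixed outputs. We lay their weights along $[0,1]$ and cut this interval at the roots of an orthogonal polynomial. Each output is the average over one piece. See App. A.

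**$I+d$ prototypes are necessary.** Our main example perturbs the reduced payoff of Hexner's game (Hexner, 1979), in which both players track P1's private target.

**Theorem 4.2.** *For all $I\ge2$, $d\ge1$ and $K\ge2$, there are a smooth game satisfying A1–A5, an initial pair $(x_0,p_0)$ and $\gamma>0$ with the following properties.*

1. *The running cost is an arbitrarily small smooth perturbation of $\|u-e_i\|^2-\|w-e_i\|^2$, where $w$ is part of P2's action. (The gap $\gamma$ scales with the perturbation.) If the type is public, a constant action is optimal for P1.*
2. *Every continuous policy of P1 with fewer than $I+d$ prototypes has exploitability at least $\gamma$ at $(0,x_0,p_0)$.*
3. *Suppose a continuous policy of P1 has exploitability below $\gamma$ at every stage, every state reachable from $x_0$ and every belief. Then, against some pure strategy of P2, at least $(I+d)^{K-1}$ distinct belief paths have positive probability.*

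**Proof sketch.** The perturbation rewards a finite set of posteriors in general position. Which of them are rewarded depends on a state that P2 controls. P1 must use at least $I$ of them at every state in order to average to the current belief. A covering lemma then gives a state where P1 uses at least $I+d$, and P2 steers there. See Apps. B and C.

The next result shows that one missing prototype can cost the whole payoff range, and that P2 has the same threshold.

**Theorem 4.3.** *Let $I\ge2$ and $d\ge1$. There are smooth games satisfying A1–A5 as follows.*

1. *In a one-stage game with losses in $[0,1]$ and $V_0\equiv0$, every continuous policy of P1 with fewer than $I+d$ prototypes has exploitability $1$ at some infostate.*
2. *For each $K\ge2$, there are a game, a state $x_0$ and a vector $\hat p_0$ that is a subgradient of $V_0(x_0,\cdot)$ at every prior. Every continuous policy of P2 with fewer than $I+d$ prototypes has exploitability at least $\tau/I^2$ at $(0,x_0,\hat p_0)$.*

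The proof is in App. D.

**An example.** Take $I=2$ and $d=1$. Suppose the best splitting uses posteriors $\{p^a,p^c\}$ for $x<0$ and $\{p^b,p^c\}$ for $x>0$, and all other posteriors are costly. With two prototypes, one posterior has to travel from $p^a$ to $p^b$ while carrying substantial probability. With three, the posteriors stay in place and only the weights change. In higher dimension, $d$ such changes can be forced to happen at one state.

**Remarks.** (1) The lower bounds are consistent with the atomic theorem of Ghimire et al. A discontinuous implementation, such as a hard argmax or re-solving at each infostate, escapes them. (2) Without continuity, their bound $I+1$ for P2 can be lowered to $I$. Lemma A.1 places the splitting in (2) in a space of dimension $I-1$, so lists of length $I$ give the same infimum. (3) Thm. 4.1 bounds the number of outputs. It does not bound the network size or the training time.

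## 5 Trading Prototypes for Time Steps

The games above are built for a given $K$. One may hope to keep $I$ prototypes and refine time instead. A choice among $I+d$ options takes only $\log_I(I+d)$ stages, and P1 can record partial choices in the belief. The next theorem shows that continuous policies can need far more stages than this.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds. For all $I\ge2$ and $d\ge1$ there is a game satisfying A1–A5 with $T=1$, $\dot x=v$, unit balls as action sets, and no terminal cost. Its running cost lies in $[0,3/2]$ and is $3$-Lipschitz in each argument. Its value $V_t$ is zero for every $K$. If $K\ge2$ and $d\ge C(mI+\log K)$, then every continuous $m$-prototype policy of P1 satisfies, for every prior $p$,*
$$V_0^\sigma(0,p)\ \ge\ c\,\min\left\{1,\ \frac1K\sqrt{\frac d{mI+\log K}}\right\}.$$

**Proof sketch.** P1 must select, from a finite set, a direction aligned with the state. P2 draws a random direction $\omega$ and keeps the state near the ray through it. At each stage, the policy's probabilities and selected directions are described by $O(mI)$ continuous functions of the state. By the waist theorem, one common level set of these functions passes close to almost every $\omega$, and P2 steps onto it. P1's selections and beliefs then follow a law that does not depend on $\omega$, even though P1 observes the state exactly. See App. E.

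**Consequence for the game tree.** For $K\ge2$, a loss below $c$ in this game requires $K^2(mI+\log K)=\Omega(d)$. With $m=I$ fixed, this means $K=\Omega(\sqrt{d/\log d})$. The $I^K$ paths enumerated by CAMS-MPC are then superpolynomial in $d$. With $I+d$ prototypes, Thm. 4.1 gives arbitrarily small exploitability for every $K$.

We do not claim that the dependence on $d$ in Thm. 5.1 is tight. For fixed $d$, the theorem also gives no loss that persists as $\tau\to0$.

## 6 The Football Passing Game

In the football model of Ghimire et al., the "QB throw" type is rewarded for the position of its deepest player. We keep this objective, the double-integrator dynamics and a quadratic effort cost. We remove the defense, lateral motion, and the position and speed limits.

Thus $N$ receivers have downfield positions $y\in\mathbb R^N$ with $\ddot y=u\in[-T,T]^N$, and they start at rest. The throw type has positive prior probability and pays
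$$\int_0^T\tfrac12\|u\|^2\,ds-\max_jy_j(T).$$
The other types are arbitrary. Put $a_t=(K-1-t)\tau$ and $\Gamma_n=\frac\tau2\sum_{t<n}a_t^2$. In the discretized game, the throw type does best by accelerating only a leading receiver. This gains $\Gamma_K$ over standing still.

**Proposition 6.1.** *Let $K\ge2$, $1\le n\le K$ and $m^n<N$. For every continuous $m$-prototype policy, there is a starting formation from which the throw type pays at least $\Gamma_n/2$ more than its optimum, with probability one.*

The proof is in App. F. For $N=11$, $m=2$ and $K=10$, take $n=3$. The forfeited share of the gain is at least
$$\frac{\Gamma_3}{2\Gamma_{10}}=\frac{81+64+49}{2\cdot285}>\frac13.$$
This concerns a policy reused across formations. It does not contradict the experiment of Ghimire et al., which starts from one formation.

## 7 Conclusion

For convex action sets and a fixed time step, the worst-case prototype count of continuous policies is $I+d$ for both players. This is one more than the dimension of the state-belief space. The atomic structure therefore still removes the dependence on the size of the action set, but continuity introduces a dependence on the state dimension. Refining time does not remove that dependence cheaply. The exact trade-off between prototypes and stages remains open.

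## References

- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.
- N. Barabanova and A. Subbotin. On continuous evasion strategies in game problems on the encounter of motions. *J. Appl. Math. Mech.*, 1970.
- P. Cardaliaguet. Differential games with asymmetric information. *SIAM J. Control Optim.*, 2007.
- P. Cardaliaguet. Numerical approximation and optimal strategies for differential games with lack of information on one side. In *Advances in Dynamic Games and Their Applications*, 2009.
- J. De Loera, J. Rambau and F. Santos. *Triangulations.* Springer, 2010.
- B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.*, 1996.
- M. Farber. Collision free motion planning on graphs. arXiv:math/0406361, 2004.
- M. Ghimire, L. Zhang, Z. Xu and Y. Ren. Solving football by exploiting equilibrium structure of 2p0s differential games with one-sided information. *ICLR*, 2026a. arXiv:2502.00560.
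- M. Ghimire, Z. Xu and Y. Ren. Fast strategy solving for the informed player in two-player zero-sum linear-quadratic differential games with one-sided information. arXiv:2605.03112, 2026b.
- M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.
- G. Hexner. A differential game of incomplete information. *J. Optim. Theory Appl.*, 1979.
- B. Knudsen and S. Weinberger. Analog category and complexity. arXiv:2401.15667, 2024.
- D. Krieg, E. Novak and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv preprint, 2024.
- O. Kubíček, V. Lisý and T. Sandholm. Regularized policy gradient with learned mixtures of Gaussians for games with continuous actions. arXiv:2609.36787, 2026.
- Y. Memarian. On Gromov's waist of the sphere theorem. *J. Topol. Anal.*, 2011.
- M. Schmid, M. Moravčík and M. Hladík. Bounding the support size in extensive form games with imperfect information. *AAAI*, 2014.
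- N. Stein, A. Ozdaglar and P. Parrilo. Separable and low-rank continuous games. *Int. J. Game Theory*, 2008.
- G. Szegő. *Orthogonal Polynomials.* AMS, 1939.

# Appendix

## A Proof of Theorem 4.1

### A.1 Preliminary lemmas

Extend $V_t$ and $Q_t$ to beliefs in $\mathbb R_+^I$ by positive homogeneity. With $\odot$ denoting the entrywise product, the objective in (1) becomes
$$C_t(x,p;u,\alpha)=\sum_kQ_t(x,u^k,\alpha^k\odot p).$$
Every splitting of $p$ comes from some $\alpha$. Hence $V_t=\inf_{u,\alpha}C_t$, over a set that does not depend on $(x,p)$. Let $E=\{y\in\mathbb R^I:\mathbf1\cdot y=0\}$.

**Lemma A.1.** *The functions $V_t,Q_t$ (with beliefs in $\Delta(I)$) and $V_t^*,Q_t^*$ are finite and Lipschitz. The function $C_t$ is Lipschitz in $p$, uniformly in its other arguments. Adding $s\mathbf1$ to the dual variable adds $s$ to $V_t^*$ and $Q_t^*$. For $\hat p\in E$, the infimum in (2) may be restricted to $\hat p^k\in E$.*

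*Proof.* We use backward induction. Suppose that, on $\mathbb R_+^I$, the function $V_{t+1}$ is $L$-Lipschitz in $p$ for $\|\cdot\|_1$ and $L\|p\|_1$-Lipschitz in $x$. This holds for $V_K$. By A2 and A3, $Q_t$ satisfies the same bounds with a larger $L$ and with $(x,u)$ in place of $x$. Since $\sum_k\|\alpha^k\odot z\|_1=\|z\|_1$ for all $z$, the bounds pass to $C_t$. As $C_t$ vanishes at $p=0$, its infimum $V_t$ is finite and inherits them.

For the dual game, write $\hat p^k=\hat p+z^k$ with $\sum_k\lambda^kz^k=0$. This constraint does not involve $(x,\hat p)$. The difference between $V_t^*(x,\hat p)$ and $\max_i\hat p[i]$ stays bounded: use the trivial list for the upper bound and convexity of the maximum for the lower bound. Lipschitz continuity and the translation rule pass through the maximum and the infimum in (2). By the translation rule, removing the $\mathbf1$-components of the $z^k$ leaves the objective unchanged. ∎

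**Lemma A.2 (Continuous splitting).** *Let $P\subset\mathbb R^n$ be convex, let $\mathcal A$ be a convex subset of a Euclidean space, and let $\phi:\mathbb R^d\times\mathcal A\times P\to\mathbb R$ be Lipschitz. Suppose that*
$$W(x,p)=\inf\Big\{\sum_k\lambda^k\phi(x,a^k,q^k):\ \sum_k\lambda^kq^k=p\Big\},$$
*with the infimum over finite convex combinations, is finite and continuous. Let $D\subset\mathbb R^d\times P$ be a polytope and let $\epsilon>0$. Then there are continuous maps $(\lambda^k,a^k,q^k):D\to(0,1]\times\mathcal A\times P$, $k\in[n+d+1]$, such that*
$$\sum_k\lambda^k=1,\qquad\sum_k\lambda^kq^k=p,\qquad\sum_k\lambda^k\phi(x,a^k,q^k)\le W(x,p)+4\epsilon.$$

*Proof.* Let $N=n+d$ and let $L$ be a Lipschitz constant of $\phi$. Put $M=L^2/(4\epsilon)$, so that $Ls\le Ms^2+\epsilon$ for all $s$.

*Step 1: sparse continuous weights.* We use the quadratic lifting familiar from Delaunay triangulations. Triangulate $D$ so finely that $W(x,p)+M\|x\|^2$ varies by at most $\epsilon$ on each simplex. At each vertex $(y,r)$, choose an $\epsilon$-optimal list for $W(y,r)$, and record each of its entries $(a,q)$ as an atom $(y,a,q)$.

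Enumerate the atoms as $(y_j,a_j,q_j)$, $j\in[J]$. Give atom $j$ the location $b_j=(y_j,q_j)\in\mathbb R^N$ and the height $h_j=\phi(y_j,a_j,q_j)+M\|y_j\|^2$. For $b=(x,p)\in D$, consider
$$\min\Big\{\sum_j\mu_jh_j:\ \mu\in\Delta(J),\ \sum_j\mu_jb_j=b\Big\}.\tag{3}$$
Mixing the lists at the vertices of a simplex containing $b$ gives a feasible point of cost at most $W(x,p)+M\|x\|^2+2\epsilon$.

The lower faces of $\operatorname{conv}\{(b_j,h_j)\}$ project to a polyhedral subdivision of $\operatorname{conv}\{b_j\}\supset D$. Such a subdivision can be refined to a triangulation without new vertices (De Loera et al., 2010, Ch. 2). For each vertex, select one lowest atom at that location. Barycentric coordinates now give a continuous optimal solution $\mu(b)$ of (3) with at most $N+1$ nonzero entries.

Because $\sum_j\mu_jy_j=x$, we have $\sum_j\mu_j\|y_j-x\|^2=\sum_j\mu_j\|y_j\|^2-\|x\|^2$. Therefore
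$$\sum_j\mu_j\phi(x,a_j,q_j)\le\sum_j\mu_jh_j-M\|x\|^2+\epsilon\le W(x,p)+3\epsilon.\tag{4}$$

*Step 2: continuous cut points.* Let $F_0=0$ and $F_j=\mu_1+\dots+\mu_j$. Define the step function $z_b(s)=(a_j,q_j)$ for $s\in[F_{j-1},F_j)$. Its jumps lie in $\Sigma_b=\{F_j\}_j\cap(0,1)$, which has at most $N$ elements.

For $\eta>0$, define a measure on $[0,1]$ by
$$\nu_b=\eta^{2N+2}\,\mathrm{Leb}+\sum_jF_j(1-F_j)\,\delta_{F_j}.$$
Let $\pi_b$ minimize $\int\pi^2\,d\nu_b$ among monic polynomials of degree $N$. This is the $N$th orthogonal polynomial of a measure with support $[0,1]$. It therefore has $N$ simple roots $c_1<\dots<c_N$ in $(0,1)$ (Szegő, 1939, Thm. 3.3.1). Its coefficients solve a positive definite linear system whose entries are moments of $\nu_b$. These moments are continuous in $b$, and hence so are the roots. Put $c_0=0$ and $c_{N+1}=1$.

The monic polynomial $s^{N-|\Sigma_b|}\prod_{F\in\Sigma_b}(s-F)$ vanishes on $\Sigma_b$ and has modulus at most $1$ on $[0,1]$. By minimality, every $F\in\Sigma_b$ satisfies
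$$F(1-F)\prod_{k=1}^N(F-c_k)^2\le\int\pi_b^2\,d\nu_b\le\eta^{2N+2}.$$
The left side is a product of $2N+2$ distances from $F$ to cut points. So every jump of $z_b$ is within $\eta$ of one of $c_0,\dots,c_{N+1}$.

*Step 3: averaging.* For $k\in[N+1]$, let $\lambda^k=c_k-c_{k-1}>0$. Let $z^k=(a^k,q^k)$ be the mean of $z_b$ on $[c_{k-1},c_k]$. It is continuous in $b$, and it lies in $\mathcal A\times P$ by convexity. Moreover, $\sum_k\lambda^kq^k=\sum_j\mu_jq_j=p$.

Let $R$ be the diameter of $\{(a_j,q_j)\}_j$. On the $k$th interval, $z_b$ equals one of these points, say $\bar z$, outside a set of length at most $2\eta$. Both $\int\|z_b-\bar z\|$ over this interval and $\lambda^k\|z^k-\bar z\|$ are then at most $2\eta R$. Replacing $z_b$ by its means thus changes the left side of (4) by at most $4(N+1)LR\eta$. Choose $\eta$ to make this at most $\epsilon$. ∎

### A.2 Proof of the theorem

Choose cubes $X\subset X_0\subset\dots\subset X_K$ such that every step from $X_t$ lands in $X_{t+1}$. At stage $t$, both policies first project $x$ onto $X_t$.

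*P1.* Apply Lemma A.2 with $\phi=Q_t$, $P=\Delta(I)$, $n=I-1$ and $D=X_t\times\Delta(I)$. To avoid dividing by zero, evaluate the resulting list at $\tilde p=(1-\delta)p+\delta\mathbf1/I$. Output its actions together with
$$\alpha_i^k=\lambda^kq^k[i]/\tilde p[i].$$
These outputs are continuous, and $\sum_k\alpha_i^k=1$. The cost of the list is $C_t(x,\tilde p;u,\alpha)$. By Lemma A.1, passing from $\tilde p$ to $p$ changes both $C_t$ and $V_t$ by $O(\delta)$. We can therefore arrange that $C_t\le V_t+\epsilon/K$ on $D$. Backward induction gives $V_t^\sigma\le V_t+(K-t)\epsilon/K$ on $X_t\times\Delta(I)$.

*P2.* We build the stages forward in time. Let $\Pi_E$ be the orthogonal projection onto $E$. Choose a polytope $Y_t\subset E$ containing $\Pi_EY$. For $t\ge1$, require it also to contain the projections of all dual variables reached in one step from $X_{t-1}\times Y_{t-1}$ under the stage already built. These form a bounded set.

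Apply Lemma A.2 with $\phi=Q_t^*$, $P=E$, $n=I-1$, $D=X_t\times Y_t$ and total error $\epsilon/K$. By Lemma A.1, $W=V_t^*$. Given $\hat p$, let $y$ be the point of $Y_t$ nearest to $\Pi_E\hat p$. Output the list at $(x,y)$, with $\hat p^k=\hat p+q^k-y$.

This policy is continuous and feasible. By the translation rule, its stage error is at most $\epsilon/K$ whenever $x\in X_t$ and $\Pi_E\hat p\in Y_t$. That condition is preserved from each stage to the next, so backward induction finishes the proof. ∎

## B A Covering Lemma

The following is a multiple-cover form of the classical Knaster–Kuratowski–Mazurkiewicz and Lebesgue covering theorems. We include the standard nerve argument.

**Lemma B.1.** *Let $S$ be a polytope of dimension $N\ge1$, and let $\{O_a\}$ be a finite family of relatively open subsets. Suppose that for each $a$ there is a vertex $z_a$ lying in every face that meets $O_a$. If no point lies in more than $m$ of the sets, then some point lies in at most $(m-N)_+$ of them.*

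*Proof.* Suppose every point lies in at least $r=(m-N)_++1$ sets. Choose continuous functions $w_a\ge0$ that are positive exactly on $O_a$. For each index set $A$ with $|A|\ge r$, fix an element $a(A)\in A$ and put
$$h_A=\Big(\min_{a\in A}w_a-\max_{a\notin A}w_a\Big)_+,$$
where an empty maximum is $0$.

At a point $x$, the sets $A$ with $h_A(x)>0$ are nested, and the largest is $\{a:x\in O_a\}$. Their number is thus between $1$ and $m-r+1\le N$. Consider the continuous map
$$\Phi=\sum_Ah_Az_{a(A)}\Big/\sum_Ah_A.$$
It sends each face of $S$ into itself. Its straight-line homotopy to the identity preserves the boundary, so $\Phi$ has degree one and is onto. But its image lies in finitely many convex hulls of at most $N$ points, and so has zero volume. This is a contradiction. ∎

For a $d$-simplex $S\subset\mathbb R^d$, let $b_0,\dots,b_d$ be its barycentric coordinates, extended affinely to $\mathbb R^d$. The hypothesis of the lemma holds for sets contained in some $\{b_j>0\}$. On $S\times\Delta(I)$, it holds for sets contained in some $\{b_j>0,\ p[i]>0\}$.

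We also fix *gates* for $S$. These are smooth functions $\chi_j:\mathbb R^d\to[0,1]$ with bounded derivatives, equal to $0$ where $b_j\le0$ and to $1$ where $b_j\ge1/(d+1)$. At every $x\in\mathbb R^d$, some gate equals $1$.

## C Proof of Theorem 4.2

**Dynamics.** Let $\mathcal U=\Delta(I)$ and $v=(s,w)\in[-1,1]^d\times\Delta(I)$. Set $\dot x=2Ke_1+s$, $g=0$, $x_0=0$ and $p_0=\mathbf1/I$. The states reachable at stage $t$ form the cube
$$R_t=t\tau\big(2Ke_1+[-1,1]^d\big).$$
For $0\le t<K$, the ranges of the first coordinate on these cubes are disjoint. Put $S_t=2Kt\tau e_1+\tau\operatorname{conv}\{0,e_1,\dots,e_d\}$, with coordinates $b_{t,j}$ and gates $\chi_{t,j}$. Then $x_0\in S_0$, and $S_t\subset R_t$ for $t\ge1$. P2 can move from any point of $S_{t-1}$ to any point of $S_t$.

**Rewarded beliefs.** Put $Z_0=\{p_0\}$. For $1\le t<K$ and $0\le j\le d$, let $Z_{t,j}\subset\Delta(I)$ be a small generic perturbation of the $I$ points $p_0+\frac tK(e_i-p_0)$. Let $Z_t=\bigcup_jZ_{t,j}$.

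Smallness puts $Z_{t-1}$ in the relative interior of each $\operatorname{conv}Z_{t,j}$. Genericity makes any $I$ of the chosen points, including $p_0$, affinely independent. We can therefore fix $r\in(0,1]$ such that:

- (a) distinct chosen points are at least $3r$ apart;
- (b) every belief within $r$ of $Z_{t-1}$ lies in every $\operatorname{conv}Z_{t,j}$;
- (c) every point of $Z_{t-1}$ is at least $3r$ from the convex hull of any $I-1$ points of $Z_t$.

For each chosen point $z$, let $\beta_z:\mathbb R^I\to[0,1]$ be smooth, with $\beta_z(z)=1$ and $\beta_z(q)=0$ for $\|q-z\|\ge r$. Define
$$h_0(x,q)=1-\beta_{p_0}(q),\qquad h_t(x,q)=1-\sum_j\chi_{t,j}(x)\sum_{z\in Z_{t,j}}\beta_z(q)\quad(t\ge1).$$
By (a), these functions take values in $[0,1]$. Cutoffs in the first state coordinate combine them into one bounded smooth function $h$ that has bounded derivatives and equals $h_t$ on $R_t$.

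**Costs.** For $\kappa>0$, let
$$l_i=\|u-e_i\|^2-\|w-e_i\|^2+\kappa\big[h(x,w)+\nabla_wh(x,w)\cdot(e_i-w)\big].$$
The bracket is the usual tangent construction of a proper scoring rule. If the type is public, $u=e_i$ is optimal because $u$ affects nothing else. This proves part 1.

For a belief $q$,
$$q\cdot l=\|u-q\|^2-\|w-q\|^2+\kappa\big[h(x,w)+\nabla_wh(x,w)\cdot(q-w)\big].$$
Take any $\kappa$ with $\kappa\sup\|\nabla_w^2h\|\le2$. By Taylor's theorem, $w=q$ is a maximizer. Hence
$$\max_w\ q\cdot l=\|u-q\|^2+\kappa h(x,q)\ge0.\tag{5}$$
Since $w$ does not affect the state, we let P2 always play this maximizer.

**The value.** Let $t\ge1$ and $x\in R_t$, and let $p$ be within $r$ of $Z_{t-1}$. Choose $j$ with $\chi_{t,j}(x)=1$. By (b), P1 can split $p$ onto $Z_{t,j}$ and play $u^k=p^k$. This costs nothing, and the next belief lies in $Z_t$. By induction, $V_t(x,p)=0$. Playing $u=p_0$ without splitting at stage $0$ gives $V_0(x_0,p_0)=0$.

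**Using too few posteriors is costly.** Fix a continuous policy, a stage $t\ge1$ and a belief $p$ within $r$ of $Z_{t-1}$. Say that $z\in Z_{t,j}$ is *used* at $x\in S_t$ if $b_{t,j}(x)>0$ and some prototype has $\lambda^k>0$ and $\|p^k-z\|<r$. The set $O_z$ of such $x$ is open, and these sets satisfy the hypothesis of Lemma B.1. By (a), each prototype accounts for at most one used point.

Suppose at most $I-1$ points are used at $x$. Let $H$ be the convex hull of $I-1$ points of $Z_t$ that include them. Let $\beta$ be the total probability of the prototypes that account for no used point. The distance to $H$ is convex, and $\Delta(I)$ has diameter $\sqrt2$. By (c),
$$2r\le\operatorname{dist}(p,H)\le\sum_k\lambda^k\operatorname{dist}(p^k,H)\le r+\sqrt2\,\beta.$$
So $\beta\ge r/2$. Each of these prototypes has $h_t(x,p^k)=1$. By (5),
$$V_t^\sigma(x,p)\ge\gamma:=\kappa\tau r/2\quad\text{whenever at most $I-1$ points are used at }x.\tag{6}$$

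**Part 2.** Let $m<I+d$, and consider a posterior $q$ with positive probability at stage $0$. If $\|q-p_0\|\ge r$, this branch already costs at least $\kappa\tau\ge\gamma$. Otherwise, Lemma B.1 gives a state in $S_1$ at which at most $(m-d)_+\le I-1$ points are used. P2 moves there, and (6) applies. Every branch costs at least $\gamma$, so $V_0^\sigma(x_0,p_0)\ge\gamma$.

**Part 3.** Under the hypothesis, (6) shows that at least $I$ points are used at every $x\in S_t$, for every $p$ within $r$ of $Z_{t-1}$. Lemma B.1 with $m=I+d-1$ then shows that at least $I+d$ points are used at some $x\in S_t$. Let P2 always move to such a state.

At stage $0$, some posterior with positive probability is within $r$ of $p_0$, since otherwise the loss is at least $\gamma$. At each later stage $t$, a belief within $r$ of $Z_{t-1}$ has at least $I+d$ distinct successors within $r$ of $Z_t$, each with positive probability. This gives at least $(I+d)^{K-1}$ paths. ∎

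## D Proof of Theorem 4.3

Let $\beta_{ij}:[0,1]\to[0,1]$, for $i\in[I]$ and $0\le j\le d$, be smooth bumps with disjoint supports, each attaining the value $1$.

**Part 1.** Take $T=K=1$, $f=0$, $g=0$, $\mathcal U=[0,1]$ and a single action for P2. Fix a $d$-simplex $S$ with gates $\chi_j$, and put
$$l_i(x,u)=1-\sum_j\chi_j(x)\beta_{ij}(u).$$
Each type has an action of zero cost at each state, so $V_0\equiv0$.

For a continuous policy with $m\le I+d-1$ prototypes, define the open sets
$$O_{ij}=\{(x,p)\in S\times\Delta(I):\ b_j(x)>0,\ p[i]>0,\ \beta_{ij}(u^k(x,p))>0\text{ for some }k\}.$$
No point lies in more than $m$ of them, and $S\times\Delta(I)$ has dimension $I+d-1$. By Lemma B.1, some $(x,p)$ lies in none. There, every type with $p[i]>0$ pays $1$ under every prototype.

**Part 2.** Take $\dot x=u\in[-1,1]^d$, $\mathcal V=[0,1]$ and $g=0$. Let $S=\frac\tau2\operatorname{conv}\{0,e_1,\dots,e_d\}$, with gates $\chi_j$, and let $x_0=-\frac\tau2e_1$. P1 can travel between $x_0$ and any point of $S$ in one stage. Choose a smooth compactly supported $\rho:\mathbb R^d\to[0,1]$ with $\rho(x_0)=1$ and $\rho=0$ on $S$. Put
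$$l_i(x,v)=\frac{\rho(x)}I+(1-\rho(x))\sum_j\chi_j(x)\beta_{ij}(v),\qquad\hat p_0=\frac TI\mathbf1.$$

At any state, P2 can pick $j$ with $\chi_j(x)=1$ and mix uniformly over actions $v^1,\dots,v^I$ with $\beta_{kj}(v^k)=1$. The mean cost vector is then $\mathbf1/I$. P1 can hold every type's loss to $T/I$ by staying at $x_0$. Thus $V_0(x_0,p)=T/I=p\cdot\hat p_0$ for all $p$, and $\hat p_0$ is a subgradient at every prior. With the choice $\hat p^k=\hat p+\tau(l(x,v^k)-\mathbf1/I)$, the same mixture ends at the dual variable $0$. Hence $V_0^*(x_0,\hat p_0)\le0$.

Now let $\zeta$ be continuous with $m<I+d$ prototypes. Under any strategy of P1, the dual variable plus the accumulated cost vector is a martingale. Let $J_i$ be the total loss of type $i$. For every $i$ and every strategy of that type,
$$V_0^{*\zeta}(x_0,\hat p_0)\ge\hat p_0[i]-\mathbb E[J_i].\tag{7}$$

Once P2 draws $k$ at stage $0$, the next dual variable is $\hat p^k-\tau\mathbf1/I$, whatever P1 does. The stage-$1$ prototypes are then continuous functions of $x\in S$. Let $O_{ij}$ be the set where $b_j>0$ and $\beta_{ij}$ is positive at some prototype. By Lemma B.1, some $x^*\in S$ lies in at most $(m-d)_+\le I-1$ of these sets. So some type $i^*$, which may depend on $k$, pays nothing at $x^*$ under any prototype.

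Let type $i^*$ visit $x^*$ at stage $1$ and then return to $x_0$. Let all other types stay at $x_0$. Then $\sum_i\mathbb E[J_i]=T-\tau/I$. Averaging (7) over $i$ gives $V_0^{*\zeta}(x_0,\hat p_0)\ge\tau/I^2$. ∎

## E Proof of Theorem 5.1

We use the following result. Distances on the sphere are geodesic, and they dominate Euclidean distances.

**Waist theorem** (Gromov, 2003; Memarian, 2011). *Let $\Psi:\mathbb S^{d-1}\to\mathbb R^n$ be continuous, with $n<d-1$. There is a fiber $F=\Psi^{-1}(y)$ such that, for every $\theta>0$, the $\theta$-neighborhood of $F$ has at least the measure of the $\theta$-neighborhood of an equatorial $\mathbb S^{d-1-n}$.*

**The game.** Let $\mathcal U=\mathcal V$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal N$ be a maximal set of unit vectors with pairwise Euclidean distances at least $1$. Every unit vector has inner product at least $1/2$ with some $z\in\mathcal N$. Write $\bar x$ for the projection of $x$ onto the unit ball. Put
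$$a(u)=\sum_{z\in\mathcal N}(1-3\|u-z\|)_+\,z,\qquad l_i(x,u)=\Big(\tfrac12\|\bar x\|-\bar x\cdot a(u)\Big)_+\quad\text{for all }i.$$

The closed balls of radius $1/3$ around the points of $\mathcal N$ are disjoint. Hence $\|a\|\le1$ and $a$ is $3$-Lipschitz, which gives the stated bounds on $l_i$. At each state, some $u\in\mathcal N$ has zero cost, so $V_t\equiv0$. Moving the belief costs nothing here, so P1 is free to use it as memory.

By Tietze's theorem, there is a continuous $\psi:\mathcal U\to\mathbb R$ that takes a different constant value on each of these balls.

**Parameters.** Put
$$n=m(I+1),\qquad s=\lceil\ln(10K)\rceil,\qquad\theta=\frac\pi2\sqrt{\frac{e(n+2s)}d}.$$
Then $\theta=O(\sqrt{(mI+\log K)/d})$. For a large enough absolute $C$, the hypothesis gives $\theta\le1/10$, $d\ge100$ and $n<d-1$.

Let $\omega$ be uniform on $\mathbb S^{d-1}$, and let $\Pi$ project onto the first $n$ coordinates. The variable $\|\Pi\omega\|^2$ has a beta distribution, with
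$$\mathbb E\|\Pi\omega\|^{2s}=\prod_{j=0}^{s-1}\frac{n+2j}{d+2j}\le\Big(\frac{n+2s}d\Big)^s.$$
The distance from $\omega$ to the equator $\{\Pi=0\}$ is at most $\frac\pi2\|\Pi\omega\|$. By Markov's inequality, this distance reaches $\theta$ with probability at most $e^{-s}$. Every fiber $F$ supplied by the waist theorem therefore satisfies
$$\Pr[\operatorname{dist}(\omega,F)>\theta]\le\frac1{10K}.\tag{8}$$

**Fibers of the policy.** Let $r_t=\frac\tau3\min\{t,1/\theta\}$, which is at most $1/3$. For a stage $t$ and a belief $p$, define
$$\Psi_{t,p}(\xi)=\big((\alpha_i^k)_{i,k},\ (\psi(u^k))_k\big)\in\mathbb R^n,$$
where the policy is evaluated at $(t,r_t\xi,p)$. Let $F_{t,p}$ be a fiber given by the waist theorem. At $t=0$ the map is constant, and this fiber is the whole sphere.

On $F_{t,p}$, the matrix $\alpha$ is constant. Each $\psi(u^k)$ is also constant, so $u^k$ can lie in at most one of the disjoint balls as $\xi$ ranges over the fiber. Hence there are unit vectors $z_{t,p}^k$ such that $a(u^k)\in[0,1]\,z_{t,p}^k$ throughout $F_{t,p}$.

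Define a *reference chain* $(p_t,k_t)$ that starts from the prior. At stage $t$, it draws $k_t$ and updates the belief using the constant value of $\alpha$ on $F_{t,p_t}$. This chain has finitely many paths, and we take it independent of $\omega$. Write $z_t=z_{t,p_t}^{k_t}$.

Let $\mathcal E$ be the event that $\operatorname{dist}(\omega,F_{t,p_t})\le\theta$ for all $t<K$. Independence and (8) give
$$\Pr[\mathcal E]\ge\tfrac9{10},\qquad\mathbb E|\omega\cdot z_t|\le d^{-1/2}\le\tfrac1{10}.\tag{9}$$

**P2's strategy.** Fix $\omega$, and put $\xi_0=\omega$. After P1's move at stage $t-1$, P2 knows the next belief $p$. If $F_{t,p}$ has a point $\xi_t$ within $\theta$ of $\omega$, P2 moves the state to $r_t\xi_t$. Otherwise P2 stops for the rest of the game. The move is feasible because
$$\|r_t\xi_t-r_{t-1}\xi_{t-1}\|\le r_t\theta+(r_t-r_{t-1})+r_{t-1}\theta\le\tau.$$

For this $\omega$, every sequence of indices satisfying $\mathcal E$ has the same probability in the actual play as in the reference chain. Along such a sequence, the running cost at stage $t$ is at least
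$$r_t\big(\tfrac12-|\xi_t\cdot z_t|\big)\ge r_t\big(\tfrac12-\theta-|\omega\cdot z_t|\big).$$
All other plays have nonnegative cost. So, for every $\omega$,
$$V_0^\sigma\ge\mathbb E\Big[1_{\mathcal E}\sum_{t<K}\tau r_t\big(\tfrac12-\theta-|\omega\cdot z_t|\big)\ \Big|\ \omega\Big].$$
Averaging over $\omega$ and using (9) gives
$$V_0^\sigma\ge\Big(\tfrac9{10}\cdot\tfrac4{10}-\tfrac1{10}\Big)\tau\sum_{t<K}r_t\ge\frac\tau4\sum_{t<K}r_t.$$
At least $K/3$ stages have $t\ge K/2$, and each of them has $r_t\ge\frac16\min\{1,\tau/\theta\}$. Hence $V_0^\sigma\ge\frac1{72}\min\{1,\tau/\theta\}$. Since $\tau=1/K$, this proves the theorem. ∎

## F Proof of Proposition 6.1

Starting at rest from $y$, the discretized dynamics end at $y+\tau\sum_ta_tu_t$. Completing the square shows that the throw type's loss is
$$\min_j\Big\{-y[j]+\frac\tau2\sum_{t<K}\|u_t-a_te_j\|^2\Big\}-\Gamma_K.$$
Its minimum is $-\max_jy[j]-\Gamma_K$. The excess over this minimum is at least $\min_jD_j$, where
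$$D_j=\max_{j'}y[j']-y[j]+\frac\tau2\sum_{t<n}\|u_t-a_te_j\|^2.$$

Consider the $(N-1)$-simplex $S=\{y\ge0:\sum_jy[j]=N\Gamma_n/2\}$. Let $O_j$ consist of the $y\in S$ for which some sequence of $n$ prototype indices has positive probability for the throw type and gives $D_j<\Gamma_n/2$. We check the hypotheses of Lemma B.1.

- **Each $O_j$ is open.** Along a sequence of positive probability, all Bayes denominators are positive. States, beliefs, actions and probabilities are therefore locally continuous in $y$.
- **$O_j\subset\{y[j]>0\}$.** This holds because $\max_{j'}y[j']\ge\Gamma_n/2$ on $S$.
- **Each index sequence accounts for at most one $j$.** In the norm $(\frac\tau2\sum_{t<n}\|u_t\|^2)^{1/2}$, the sequences $(a_te_j)_{t<n}$ are at distance $\sqrt{2\Gamma_n}$ from one another. The open balls of radius $\sqrt{\Gamma_n/2}$ around them are disjoint.

So no point lies in more than $m^n\le N-1$ of the sets. By Lemma B.1, some $y\in S$ lies in none. From this formation, every play of the throw type that has positive probability has excess at least $\Gamma_n/2$. ∎
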